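# Boltzmann-like equations with almost balanced pair interactions, and their threshold for chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boltzmann-like equations for behavioral changes obey an $H$-theorem if the rates of pair interactions are balanced, and they can be chaotic otherwise. Here, we determine how much imbalance chaos needs, for $S$ strategies and constant rates of unrestricted size. For all large $S$, symmetric rates are constructed for which a relative change of at most $2^{-2^{S-O(\sqrt S)}}$ in a single rate produces positive topological entropy, together with an open set of solutions that never settle down. Conversely, relative changes of all rates of a balanced system by factors $e^{f}$ with $|f|\le2^{-2^{S+4}}$ cannot produce any nonstationary recurrent solution. The critical imbalance $\varepsilon_c$ therefore satisfies $\log_2\log_2(1/\varepsilon_c)=S+O(\sqrt S)$.

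## 1 Introduction

Populations that change by pair interactions can be described by *Boltzmann-like equations*. Helbing [1] applied them to behavioral strategies and contrasted two situations. If the rates satisfy a balance relation, the $H$-theorem holds. Social interactions need not satisfy this relation, and he presented numerical evidence of chaos for a scheme with nine strategies, many of whose interactions have no reverse. This leaves open how far the hypothesis of the $H$-theorem can be relaxed before chaos appears.

In chemical kinetics the balance relation is known as *complex balance* [2]. Yu [3] showed, assuming robust permanence, that global stability survives small changes of complex balanced rates. The admissible change depends on the rates and on the conserved quantities. Persistence of weakly reversible systems has recently been obtained with polyhedral constructions [4] (see also [5]), but persistence does not exclude oscillations. On the other side, there are small reversible oscillators [6] and systematic constructions of chaotic reaction schemes [7, 8]. These works minimize the size of the scheme, and do not determine the least possible imbalance.

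In the following, the critical imbalance is shown to be *doubly exponentially small* in the number of strategies, with matching leading terms in the two bounds. A chain of interactions $2W_i\rightleftharpoons W_{i+1}+E$ doubles a chemical potential with each additional strategy. The example below does much better: each additional strategy *squares* the gain. This requires interactions to be switched on and off in a prescribed order, and the switching is powered by the amplified potential itself. Section 2 states the results, Sections 3–6 construct the example, and Section 7 proves the opposite bound.

Several ideas are borrowed. The amplifier resembles the switched-capacitor converters of electronics. Nested time scales were used by Owen and Horowitz [9] to obtain a sensitivity exponential in the number of binding sites. The simulation of a machine with a two-phase clock follows Branicky [10]. Piecewise affine functions whose slopes respect ties between interactions, and the summation over cuts in Section 7, appear in [4]. Rounding by Diophantine approximation in order to preserve signs is due to Frank and Tardos [11].

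## 2 Equations for almost balanced pair interactions

Let $P_x(t)$ be the fraction of individuals with strategy $x\in\{1,\dots,S\}$. An unordered pair of strategies is identified with the vector $A=e_x+e_y$, and $P^A:=P_xP_y$. For constant rates $w(A'|A)\ge0$, the Boltzmann-like equations are

$$\frac{dP}{dt}=\sum_{A\ne A'}w(A'|A)\,P^A\,(A'-A).\tag{1}$$

These are the equations of [1, Sect. 5.1] with interchangeable partners: $w(A'|A)$ is half the sum of $\widehat w_2(x',y'|x,y)$ over the orderings of both pairs.

Rates $w_0$ are *balanced* at a positive vector $\pi$ if

$$\sum_{A'}w_0(A'|A)\,\pi^A=\sum_{A'}w_0(A|A')\,\pi^{A'}\qquad\text{for all }A.\tag{2}$$

The condition in [1] is the case of constant $\pi$. It holds, in particular, for *symmetric* rates, $w_0(A'|A)=w_0(A|A')$. Rates are *$\varepsilon$-balanced* if they arise from balanced ones through factors in $[e^{-\varepsilon},e^{\varepsilon}]$.

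**Theorem 1.** *There is a constant $C$ such that, for all sufficiently large $S$, there are symmetric rates and a number*
$$0<\varepsilon\le2^{-2^{S-C\sqrt S}}$$
*with the following property. After one particular rate is multiplied by $e^{-\varepsilon}$, equation (1) has a compact forward invariant set that has interior points in the simplex, contains no stationary distribution, and carries positive topological entropy.*

A distribution is *recurrent* if it is a limit point of its own solution as $t\to\infty$.

**Theorem 2.** *If the rates are $\varepsilon$-balanced with $\varepsilon\le2^{-2^{S+4}}$, every recurrent distribution of (1) is stationary. In particular, the topological entropy is zero, and every nonempty compact forward invariant set contains a stationary distribution.*

Let $\varepsilon_c(S)$ be the infimum of the $\varepsilon$ for which some $\varepsilon$-balanced equation has positive entropy. For large $S$ we obtain

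$$S-C\sqrt S\le\log_2\log_2\frac1{\varepsilon_c(S)}\le S+4.\tag{3}$$

The same bounds hold for the onset of nonstationary recurrence, and they hold whether or not $\pi$ is required to be constant.

## 3 Amplification of a small imbalance

In Sections 3–6, $q$ is a large integer, and

$$n=q^2,\qquad Q=2^{2^n},\qquad \varepsilon=Q^{-1/4},\qquad R=Q^{4n},$$
$$N=Q^3R,\qquad N_*=(2N)^{n-1},\qquad \kappa=Q^{-n^3},\qquad \eta=\kappa^3.$$

As $q\to\infty$, the numbers $n,Q,R^n,N_*$ are all $\kappa^{-o(1)}$.

The amplifier has nodes $v$ with *capacity* $\kappa_v$, *level* $y_v$ and *charge* $\kappa_vy_v$:

- There are $n$ *stores*. Store $k=(i-1)q+j$ lies in row $i$ and column $j$, where $1\le i,j\le q$. Its capacity is $\kappa_k=\kappa R^k$. We also put $\kappa_0=\kappa$.
- The *small nodes* are $U_0,V_0$, of capacity $\kappa^2$, and $U_i,V_i$ for $1\le i\le q$, of capacity $\kappa^2R^{(i-1)q}$.

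In addition, there are two *sources* with prescribed levels: the *ground*, at level $e^{-\varepsilon}$, and the *tank*, at a level $z_0(t)\in[0,1]$.

Links are controlled by continuous *signals* $\sigma(t)\ge0$. Each of the links $U_0U_i$ and $V_0V_i$, and each of the links from $U_0$ to the two sources, has its own signal. Every store in row $i$ is linked to $U_i$ and to $V_i$. The $U$-links of a column share one signal, and its $V$-links share another. Thus there are only $4q+2$ signals. The equations are

$$\kappa_v\dot y_v=\sum_{v'\text{ linked to }v}\sigma_{vv'}(y_{v'}-y_v)+\big(2\cdot\mathbf 1_{v=U_0}-\mathbf 1_{v=V_0}\big)\big(y_{V_0}-y_{U_0}^2\big).\tag{4}$$

They leave the cube $0\le y_v\le1$ invariant, and we only consider solutions in this cube. They are cooperative, so solutions depend monotonically on the source levels.

### 3.1 A single exchange

Let $a$ be a store or a source, and let $b\ne a$ be a store. *Select* the signals on the shortest paths from $a$ to $U_0$ and from $b$ to $V_0$. A *slot of type $(a,b)$* is a time interval of length at most $Q$ on which all other signals are at most $\eta$, and which contains a unit interval on which the selected signals are at least $1/2$.

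We write $\Delta$ for changes over time. The charge lost by a source is the integrated flux through its link.

**Lemma 1.** *Over any initial part of a slot of type $(a,b)$:*

*(i) every store or source other than $a,b$ gains or loses a charge of at most $\kappa^{3/2}$;*

*(ii) the charge lost by $a$ differs from $2\kappa_b\Delta y_b$ by at most $\kappa^{3/2}$.*

*If $a$ is a store or a source of constant level, then also:*

*(iii) $|y_b-y_a^2|\le Q^{-2}$ at the end of the slot.*

*Proof.* The links with selected signals form a forest, and each tree contains at most one store or source. The tree of $a$ contains $U_0$, and that of $b$ contains $V_0$. The remaining links carry a total flux $O(n\eta)$. All small nodes together have capacity $\kappa^{2-o(1)}$. Summing (4) over the trees, with weight 2 on the tree of $b$, gives (i) and (ii).

For (iii), put $\psi_v=y_v^2$ on the tree of $a$ and $\psi_v=y_v$ on the tree of $b$. Let $c=y_a^2$ if $a$ is a source, and $c=0$ otherwise. Omitting sources from the sums, define
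$$\Psi=\sum_{\text{tree of }a}\kappa_v\big(y_v^3/3-cy_v\big)+\sum_{\text{tree of }b}\kappa_v\big(y_v^2-2cy_v\big).$$
Since $|y^2-y'^2|\le2|y-y'|$, equation (4) gives
$$\dot\Psi\le-\tfrac12\sum\sigma_{vv'}(\psi_v-\psi_{v'})^2-2(\psi_{V_0}-\psi_{U_0})^2+O(n\eta),$$
where the sum runs over the links of both trees. We have $|\Psi|\le\kappa^{1-o(1)}$. Hence, at some moment of the unit interval, all $\psi_v$ agree up to $\kappa^{1/2-o(1)}$.

Afterwards, only the unselected links can raise $\max\psi_v$ or lower $\min\psi_v$. They do so at a rate $O(n\eta/\kappa^2)=O(n\kappa)$, for a time at most $Q$. This proves (iii). ∎

### 3.2 Nested exchanges

Define sequences of consecutive slots as follows. $\Pi_0(a,b)$ is one slot of type $(a,b)$, and

$$\Pi_k(a,b):=\big[\Pi_{k-1}(a,k)\ \text{followed by}\ \Pi_{k-1}(k,b)\big]\ \text{repeated $N$ times}.\tag{5}$$

Here $k\le n-1$, $b$ is a store, $a\ne b$ is a store or the ground (counted as $\infty$), and $\min(a,b)=k+1$. Put $G_k=2^{2^k}$ and $d_k=5^kG_kQ^{-2}$.

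**Lemma 2.** *At the end of $\Pi_k(a,b)$,*
$$y_b\le y_a^{G_k}+d_k.\tag{6}$$
*If $a$ is a store, the changes over $\Pi_k(a,b)$ satisfy*
$$|\kappa_a\Delta y_a+G_k\kappa_b\Delta y_b|\le Q^{4k}\kappa_k.\tag{7}$$

*Proof.* The case $k=0$ follows from Lemma 1. For the induction step, put
$$g=G_{k-1}\le Q^{1/4},\qquad d=d_{k-1}\ge Q^{-2},\qquad \tau=Q^{4k-4}\kappa_{k-1}.$$
Then $\kappa\le\tau\le\kappa_kd/4$. Call each repetition in (5) a *round*. In either half of a round, a store that takes no part changes its charge by at most $N_*\kappa^{3/2}\le\tau/Q^2$.

If $a$ is a store, the quantity $\kappa_ay_a+g\kappa_ky_k+g^2\kappa_by_b$ therefore changes by at most $2g\tau$ per round. So the left side of (7) is at most $2g\tau N+g\kappa_k\le Q^{4k}\kappa_k$.

To prove (6), let $\alpha_r,\beta_r,\zeta_r$ be the levels of $a,b,k$ after round $r$. Let $\zeta_r^-$ be the level of $k$ between the two halves of that round. By (7) for $k-1$, the levels of $a$ and $b$ change by at most $2g/R$ over a round or half a round. Consequently,
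$$D_r:=\beta_r-\alpha_r^{g^2}$$
changes by at most $d$ per round. Moreover, (6) for $k-1$ gives
$$\zeta_r^-,\ \zeta_{r+1}^-\le\alpha_r^g+2d,\qquad \beta_r\le\zeta_r^g+d.$$
Statements involving $r+1$ are meant for $r<N$.

Call round $r$ *bad* if $D_r>4gd$. Since $y\mapsto y^g$ is increasing and $g$-Lipschitz on $[0,1]$, a bad round has $\zeta_r>\alpha_r^g+3d$. Thus $\zeta_r$ exceeds both $\zeta_r^-$ and $\zeta_{r+1}^-$ by more than $d$. Now (7) for $k-1$ yields
$$\kappa_b(\beta_{r-1}-\beta_r)\ge\frac{\kappa_kd}{2g},\qquad \kappa_a(\alpha_{r+1}-\alpha_r)\ge\frac{\kappa_kd}{2g}.$$
The second inequality applies when $a$ is a store. For the ground, $\alpha_r$ is constant.

If all rounds were bad, the level of store $k+1$ would move by at least $(N-1)d/(2gR)>1$. So some round is not bad. Also, $D_{r+1}\le D_r$ whenever rounds $r$ and $r+1$ are both bad. Starting from the last round that is not bad, we obtain $D_N\le4gd+d\le d_k$. ∎

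A *cycle* consists of the $N_*$ slots of $\Pi_{n-1}(\text{ground},n)$, followed by one slot of type $(\text{tank},n)$. Put $\lambda=Q^{-1/3}$.

**Lemma 3.** *Over any initial part of a cycle, the net charge lost or gained by the tank is at most $3\kappa_n$. If $z_0\ge\lambda$ throughout, the tank loses at least $\kappa$ over the whole cycle.*

*Proof.* The first statement follows from Lemma 1(i) and (ii). Before the last slot, (6) gives
$$y_n\le e^{-\varepsilon\sqrt Q}+d_{n-1}\le Q^{-1}.$$
Compare the last slot with one in which the tank has constant level $\lambda$. By monotonicity and Lemma 1(iii), it ends with $y_n\ge\lambda^2-Q^{-2}$. The total loss is therefore at least
$$2\kappa_n(\lambda^2-2Q^{-1})-(N_*+1)\kappa^{3/2}\ge\kappa.\qquad∎$$

## 4 Generation of the signals

The signals must now be produced with only $O(q)$ further variables. We call a quantity *moderate* if it is at most $Q^{n^c}$ for an absolute constant $c$. For large $q$, both $e^Q$ and $Q^{2^q/4}$ exceed any given moderate quantity.

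A *circuit* is a list of *gates*, each of which computes the positive part $(\cdot)^+$ of an affine function of the inputs and of earlier gates. Its outputs are affine functions of inputs and gates. A bounded number of gates suffices for maxima, minima, and $\operatorname{clip}(u,c):=\max(-c,\min(u,c))$.

### 4.1 A clocked machine

Number the first $N_*$ slots of a cycle by
$$T=\sum_{k=1}^{n-1}T_k(2N)^{k-1},\qquad 0\le T_k<2N.$$
By (5), the type of slot $T$ is found as follows. Start with $(a,b)=(\text{ground},n)$. For $k=n-1,\dots,1$, put $b:=k$ if $T_k$ is even, and $a:=k$ if it is odd.

Now $2N=2^h$ with $h=O(n2^n)$, so these parities are binary digits of $T$. The digits can be read successively by putting $Y:=T$ and repeating the following operation $(n-1)h$ times: double $Y$, and subtract $N_*$ if $Y\ge N_*$. We represent stores by their row and column, the ground by $(q+1,0)$, and the tank by $(q+2,0)$.

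A cycle is therefore listed by a machine with a bounded number of instructions and integer registers, one of which is the instruction counter. It has the following properties.

- A step compares registers with constants and makes simultaneous assignments. These have the form $r_i:=\text{const}$, $r_i:=r_j+\text{const}$, or $Y:=2Y$. The register $Y$ is never copied to another register.
- Four output registers display the rows and columns of $a$ and $b$ for one step per slot, and are zero otherwise. Each slot takes $O(nh)$ steps.
- After a moderate number $M$ of steps the cycle is complete. The last step resets all these registers to their initial constants.

All register values are bounded by $Z/8$ for some moderate $Z\ge Q$.

Within distance $1/4$ of each occurring configuration, the affine map of the current step is computed by a single circuit $\Phi$ of bounded size. Indeed, there are boundedly many disjoint cases. Each is defined by conditions $u\ge1$, where $u$ is an integer plus or minus a register. For each case, form $p=\sum(3/4-u)^+$ and clip its affine map at $Z(1-2p)^+$. Then add the results.

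To produce chaos, we append one real register $\xi$, on which $\Phi$ acts by
$$f(\xi)=8\operatorname{dist}(\xi,2\mathbb Z),\qquad -2\le\xi\le10.$$

The *clock* is a planar system with polar coordinates $(\rho,\varphi)$. Its vector field is given by a fixed circuit that approximates the field $\dot\rho=1-\rho$, $\dot\varphi=1$ within $1/100$ on $0.8\le\rho\le1.2$. Such a circuit exists by the lattice form of the Stone–Weierstrass theorem. Put $s=\rho\sin\varphi$. The registers $r$ and their copies $r'$ obey

$$\dot r'=\operatorname{clip}\big(Z(\Phi(r)-r'),\,Z^2s^+\big),\qquad \dot r=\operatorname{clip}\big(Z(r'-r),\,Z^2(-s)^+\big).\tag{8}$$

The signal belonging to the value $j\ge1$ of an output register $o$ is

$$\sigma=(s-3|o-j|)^+.\tag{9}$$

The machine is *ready* if $\varphi\equiv0$ modulo $2\pi$, $|\rho-1|\le0.1$, $\xi,\xi'\in[-1,9]$, and the other registers and their copies are within $\sqrt\delta$ of their initial constants. The number $\delta$ is fixed by the next lemma.

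**Lemma 4.** *There is $0<\delta\le\eta$, with $1/\delta$ moderate, for which the following holds. Suppose that the machine starts ready, and that the clock equations, (8) and (9) hold with errors of at most $\delta$ in each component and with nonnegative signals. Then the signals run through a cycle during the next $M$ turns of the clock. All variables stay in $[-Z/4,Z/4]$, and $0.9\le\dot\varphi\le1.1$. At the end, the inequalities defining readiness hold strictly. The values $\xi_j$ at $\varphi=2\pi j$ satisfy*
$$|\xi_{j+1}-f(\xi_j)|<1/2.\tag{10}$$

*Proof.* The annulus $|\rho-1|\le0.1$ is strictly invariant, and the bounds on $\dot\varphi$ hold there.

While $s\ge0$, the vector $r$ moves by $O(\delta)$, and $r'$ moves toward $\Phi(r)$ up to $O(\delta)$. For more than one unit of time we have $s\ge1/2$, and then the clipping is inactive. Since $Ze^{-Z}\le\delta$, this half-turn ends with $r'=\Phi(r)+O(\delta)$. In the same way, the other half-turn copies $r'$ to $r$. So each turn performs one step with error $O(\delta)$.

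Errors in the integer registers are amplified only by the doubling of $Y$, and by at most a factor $N_*$ before $Y$ is overwritten. By induction they remain below $N_*(\sqrt\delta+O(M\delta))$, which is less than $1/100$ for a suitable $\delta$. The final reset reduces them to $O(\delta)<\sqrt\delta$.

Expression (9) vanishes for $s\le0$. For $s\ge0$, it vanishes unless $o$ displays $j$. If $o$ displays $j$, it is at least $0.6$ for $\pi/4\le\varphi\le3\pi/4$, which lasts more than one unit of time. Finally, each slot lasts $O(nh)\le Q$. ∎

### 4.2 Quadratic equations for the machine

The vector field and the signals just defined are computed by a circuit with $m=O(q)$ gates and moderate coefficients. We work on the box where all inputs lie in $[-Z,Z]$. The values and Lipschitz constants of all gates are moderate there. We shall realize the circuit by equations of the form

$$\dot c_i=\sum_{j\ge0}(\alpha_{ij}-\gamma_{ij}c_i)\,c_j,\qquad c_0=1,\quad \alpha_{ij},\gamma_{ij}\ge0.\tag{11}$$

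Translate each input by $Z+1$, obtaining a variable $c_i\ge1$. If its desired derivative is $F_i$, add a gate $j(i)$ with value $F_i+Kc_i\ge0$, where $K$ is a moderate bound for $|F_i|$. The equation of this input is
$$\dot c_i=c_{j(i)}-Kc_i.$$

A variable $c$ with upper bound $C'$ can be written as $C'-(C'-c)^+$. Using $O(q)$ additional gates, we can thus give every gate the form
$$\Big(a_j-\sum_lb_{jl}c_l\Big)^+,\qquad b_{jl}\ge0.$$
Let $c_j^*$ be its exact value as a function of the inputs. Choose geometrically increasing tolerances $\delta_1\le\dots\le\delta_m=\delta/2$ for the gates, so that $\sum_lb_{jl}\delta_l\le\delta_j/2$. Inputs have tolerance zero. Then $1/\delta_1$ can be taken moderate.

Let $L\ge1$ be a moderate Lipschitz constant for all $c_j^*(t)$, valid whenever the inputs satisfy $|\dot c_i-F_i|\le1$. The equation of gate $j$ is
$$\dot c_j=2L+\frac{8L}{\delta_1^2}\,c_j\Big(a_j-\sum_lb_{jl}c_l-c_j\Big).$$
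The resulting system has the form (11), with $O(q)$ variables and moderate coefficients.

**Lemma 5.** *Let nonnegative functions satisfy (11) up to errors $\delta/2$, with the inputs remaining in the box. If*
$$|c_j-c_j^*|\le\delta_j\quad\text{for all gates}\tag{12}$$
*holds initially, it holds strictly at all later times, and the gate variables are then positive. Consequently, the error bounds required in Lemma 4 hold.*

*Proof.* Under (12) we have $|\dot c_i-F_i|\le\delta$ for the inputs. At $c_j=c_j^*+\delta_j$, the bracket in the gate equation is at most $-\delta_j/2$. Hence $\dot c_j\le2L-4L+\delta/2<-L$.

At $c_j=c_j^*-\delta_j\ge0$, we have $c_j^*>0$, so the bracket is positive and $\dot c_j>L$. The last inequality also holds at $c_j=0$. Thus every boundary is strictly repelling. ∎

## 5 Self-sustained operation

We now turn to pair interactions, using unnormalized concentrations. For the moment, one strategy $E$ is held at concentration 1.

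Each node $v$ is a strategy with concentration $\kappa_vy_v$. Each variable $c_i$, $i\ge1$, is represented by a strategy $X_i$ with concentration $\mu c_i$, where $\mu$ is chosen below. Put $X_0=E$, $\mu_0=1$, and $\mu_j=\mu$ for $j\ge1$. Finally, strategies $W_0,\dots,W_q$ have concentrations $z_0,\dots,z_q$. The ground is represented by $E$ and the tank by $W_0$, both with capacity 1.

| | Interaction | Forward rate | Backward rate |
|---|---|---|---|
| (a) | $v+X_j\rightleftharpoons v'+X_j$, for a link $vv'$ with signal $c_j$ | $1/(\mu\kappa_v)$ | $1/(\mu\kappa_{v'})$ |
| (b) | $2U_0\rightleftharpoons V_0+E$ | $\kappa^{-4}$ | $\kappa^{-2}$ |
| (c) | $E+X_j\rightleftharpoons X_i+X_j$ | $\alpha_{ij}\mu/\mu_j$ | the same |
| (d) | $X_i+X_j\rightleftharpoons W_q+X_j$ | $\gamma_{ij}/\mu_j$ | the same |
| (e) | $2W_i\rightleftharpoons W_{i+1}+E$, for $0\le i<q$ | $K'$ | the same |

On the ground link, *the rate of $E+X_j\to U_0+X_j$ is multiplied by $e^{-\varepsilon}$*. We call this scheme the *open system*.

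Interactions (a) and (b) give exactly (4). Interactions (c) and (d) give

$$\dot c_i=\sum_j\big[\alpha_{ij}(1-\mu c_i)-\gamma_{ij}(c_i-z_q/\mu)\big]c_j,\tag{13}$$

and they feed $W_q$ at the rate $\ell=\sum_{i,j}\gamma_{ij}c_j(\mu c_i-z_q)$.

Suppose that $z_q\le\mu^2$, that the inputs lie in the box, and that (12) holds. Then both $\ell$ and the difference between (13) and (11) are bounded by $\mu$ times a moderate number independent of $\mu$. We can therefore choose $\mu$, with $1/\mu$ moderate, so that this difference is at most $\delta/2$ and

$$\mu\sum_ic_i\le\tfrac12,\qquad 7M\,2^q|\ell|\le\kappa/2.\tag{14}$$

Put $m_i=\frac12(10\lambda)^{2^i}$, so that $m_0=5\lambda$ and $m_{i+1}=2m_i^2$. Since $1/\mu$ is moderate,

$$m_q\le Q^{-2^q/4}\le\mu^2.\tag{15}$$

This inequality closes the loop: a tank level of order $\lambda$ is low enough to run the machine. We take $K'=2/m_q$ and define $\Xi=\sum_{i=0}^q2^iz_i$.

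A nonnegative state of the open system is *ready* if the machine is ready, (12) holds, and

$$y_v\le1\ \text{ for all nodes},\qquad \Xi\le4\lambda,\qquad z_i\le m_i\ \text{ for }i\ge1.\tag{16}$$

The ready states form a compact set with interior points in the hypersurface $\varphi=0$.

**Lemma 6.** *A solution that starts ready is ready again after $M$ turns, with all inequalities in the definition of readiness holding strictly. In between, all concentrations are at most 1, $\dot\varphi\ge0.9$, and (10) holds.*

*Proof.* Follow the solution until $M$ turns are complete, or $z_0$ reaches $5\lambda$, or an input reaches the boundary of its box.

Up to that time the bounds $z_i\le m_i$ persist and become strict. Indeed, at $z_i=m_i$ we have
$$\dot z_i\le K'(2m_i^2-m_i/2)<0\quad(0<i<q),\qquad \dot z_q\le\ell-K'm_q/2<0.$$
By (15), these bounds and (12) are maintained together. Lemmas 4 and 5 then show that the signals follow a cycle, of duration at most $7M$, and that the inputs stay away from the boundary.

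Interactions (e) conserve $\Xi$. Hence $\Xi$ changes only through the tank link and through the term $2^q\ell$. By Lemma 3 and (14), it moves by at most $3\kappa_n+\kappa/2<\lambda$. Thus $z_0\le\Xi<5\lambda$, and the cycle is completed.

If initially $\Xi\le3\lambda$, it ends below $4\lambda$. Otherwise $\Xi\ge2\lambda$ throughout. As $\sum_{i\ge1}2^im_i<\lambda$, this implies $z_0\ge\lambda$. Lemma 3 and (14) then show that $\Xi$ decreases by at least $\kappa/2$, so again it ends below $4\lambda$.

Finally, suppose that $y_v=1$ at a positive time. Then $\dot y_v\ge0$, whereas every term of (4) is nonpositive. All signals are positive, so every neighbor of $v$ has level 1. Following a path to the ground gives a contradiction. ∎

## 6 Chaotic behavior with almost symmetric rates

It remains to make (a) and (b) symmetric and to release $E$. All previous parameters are now fixed. The constants in the error terms of this section may depend on them, but not on the new parameters $\nu$ and $\Omega$.

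List the $2q+1$ factors $\kappa^2$, $R^{(i-1)q}$ and $R^j/\kappa$ as $\beta_1,\dots,\beta_{2q+1}$, and put $\beta_0=1$. The capacity of $U_0$ and $V_0$ is the first factor. That of $U_i$ and $V_i$ contains in addition the factor of row $i$. That of a store contains in addition the factor of its column.

Let the *grade* $g(v)\in\mathbb Z^{2q+1}$ record these factors, and give grade zero to all other strategies. Each interaction (a) or (b) can then be oriented as

$$X+Y\rightleftharpoons X'+Y',\qquad g(X)+g(Y)=g(X')+g(Y')+e_l,\tag{17}$$

with rates $k/\beta_l$ and $k$, apart from the factor $e^{-\varepsilon}$. In (a), let $Y=Y'$ be the signal. In (b), let $Y=U_0$ and $Y'=V_0$.

Introduce *buffer* strategies $D,B_0,\dots,B_{2q+1}$. Replace (17) by

$$X+Y^{(l)}\rightleftharpoons X'+Y'^{(0)},\qquad\text{both rates }k/\nu,\tag{18}$$

retaining the single factor $e^{-\varepsilon}$. The new strategies $Y^{(l)}$ are called *shadows*. All links with the same signal have the same $l$, so only $O(q)$ shadows are needed. Add the interactions

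$$Y+D\rightleftharpoons Y^{(l)}+B_l\quad\text{for each shadow},\qquad 2D\rightleftharpoons E+B_0,\tag{19}$$

all with rate $\Omega$, and let $E$ evolve freely. This *closed system* has the form (1), with $n+O(q)$ strategies. Its rates are symmetric except for the one factor $e^{-\varepsilon}$.

Denote concentrations by brackets. For each strategy $Y\ne E$ of the open system, let the *lumped concentration* $\widehat Y$ be $[Y]$ plus the concentrations of its shadows. Interactions (19) do not change it. We start with $[D]$ within 1 of $\nu^{-1}$, with $[B_l]$ within 1 of $\beta_l\nu^{-2}$, and with

$$\big|[E]-1\big|\le\sqrt\nu,\qquad \big|\beta_l[Y^{(l)}]/\nu-\widehat Y\big|\le\sqrt\nu.\tag{20}$$

**Lemma 7.** *Let $\nu$ be small and then $\Omega$ large. As long as the lumped concentrations are at most 2, they satisfy the equations of the open system up to $O(\sqrt\nu)$, uniformly in time.*

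*Proof.* The closed system conserves the total concentration. It also conserves the total grade if we put $g(D)=0$, $g(B_l)=e_l$ and $g(Y^{(l)})=g(Y)-e_l$, with $e_0=0$. Finally, it conserves
$$[D]+2\sum_l[B_l]-\sum_{\text{shadows}}[Y^{(l)}].$$
While (20) holds, these laws keep every buffer within $O(1)$ of its initial value. Thus
$$d:=\nu[D]=1+O(\nu),\qquad b_l:=\nu^2[B_l]/\beta_l=1+O(\nu).$$
Moreover, $[Y]=\widehat Y+O(\nu)$, and all fluxes other than those of (19) are $O(1)$. For $u=\beta_l[Y^{(l)}]/\nu$ we obtain
$$\frac{d[E]}{dt}=\frac{\Omega}{\nu^2}\big(d^2-b_0[E]\big)+O(1),\qquad \frac{d}{dt}(u-\widehat Y)=\frac{\Omega\beta_l}{\nu^2}\big(d\,[Y]-b_lu\big)+O(1/\nu).$$
At each boundary of (20), the corresponding bracket points inward and has modulus at least $\sqrt\nu/2$. So (20) persists for large $\Omega$. Inserting (20) into the fluxes of (18) and of (c)–(e) proves the claim. ∎

*Proof of Theorem 1.* The ready set is compact, and the return in Lemma 6 is transversal and satisfies strict inequalities. By Gronwall's inequality, the return persists for nonnegative solutions with errors $O(\sqrt\nu)$, if $\nu$ is small. During the cycle their concentrations stay below 2, and

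$$\dot\varphi\ge\tfrac12,\qquad |\xi_{j+1}-f(\xi_j)|<1.\tag{21}$$

Take all initial states of the closed system specified above whose lumped state is ready. By Lemma 7 and induction over cycles, (21) holds for all time. The closure $\mathcal K$ of the forward orbits is compact and forward invariant. It has interior points, since the initial states include an open piece of a transversal hypersurface. It contains no stationary point, since $\dot\varphi\ge1/2$ on it.

Choose a path of such initial states along which $\xi$ runs from 1 to 7, the gates take their exact values, and the other lumped variables are fixed. By (14), we can keep the total concentration constant along this path by adjusting $[B_0]$.

Let $I_0=[2,3]$ and $I_1=[4,5]$. The function $f$ maps the endpoints of either interval to 0 and 8. Hence, if $\xi_j$ crosses one of these intervals along a subpath, (21) shows that $\xi_{j+1}$ crosses $[1,7]$ along it. By induction, each of the $2^k$ sequences of intervals of length $k$ is realized by some solution.

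On $\mathcal K$ the vector field is bounded and $\dot\varphi\ge1/2$. So two of these solutions that remain within a sufficiently small fixed distance up to time $4\pi k$ reach the phases $2\pi j$, $j<k$, at nearby times. Their values $\xi_j$ then differ by less than 1. Different sequences of intervals therefore give separated solutions, and the entropy is at least $(\ln2)/(4\pi)$.

Equation (1) is homogeneous, so dividing by the conserved total concentration only rescales time on each solution. The image of $\mathcal K$ in the simplex has all the required properties.

Given $S$, take the largest $q$ for which the construction fits. Add noninteracting strategies, with concentrations in $[1,2]$ before normalization. Then $n\ge S-O(\sqrt S)$ and $\varepsilon=2^{-2^{n-2}}$. ∎

## 7 A polyhedral $H$-theorem

This section is independent of the construction, and its notation starts afresh. Put $\Gamma=2^{2^{S+3}}$, and let $\|\cdot\|$ be the maximum norm. The gradient of the $H$-function is $u=\ln(P/\pi)$. We replace $H$ by a convex function whose slopes are lattice points close to $u$.

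**Lemma 8.** *Let $\pi>0$ and $0<\delta\le1$. There is a family of affine functions whose maximum $F$ on the positive orthant is locally a finite maximum, with the following property. To each member, with slope $p$, belongs a number $\Delta\in[4\delta/\Gamma,\delta]$ such that $p\in\Delta\mathbb Z^S$ and*
$$\|p-\ln(P/\pi)\|\le\Delta/16\tag{22}$$
*wherever this member is active, that is, attains the maximum.*

*Proof.* Choose $s_i\in\delta\mathbb Z$ with $|s_i-\ln\pi_i|\le1/2$, and put $M_j=2^{2^{S-j+3}-1}$. A *label* consists of:

- an ordering $i_1,\dots,i_S$ of the strategies;
- integers $Q_j=q_1\cdots q_j$, where $1\le q_j\le M_j$;
- numbers $t_1\ge\dots\ge t_S$, where $t_j\in(\delta/Q_j)\mathbb Z$.

For a label, put
$$p_{i_j}=t_j-s_{i_j},\qquad m_i=\pi_ie^{p_i},\qquad \rho_j=\frac{\delta}{Q_jM_j},\qquad \Delta=\frac\delta{Q_S}.$$
Then $p\in\Delta\mathbb Z^S$ and $Q_S\le\Gamma/4$. Furthermore,
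$$\sum_j\frac{\rho_j}{\Delta}\le\sum_j\frac{M_{j+1}\cdots M_S}{M_j}=\sum_j2^{-7-(S-j)}\le\frac1{64}.\tag{23}$$

The affine function of the label is $p\cdot P-\sum_jm_{i_j}(1-\rho_j^2)$. Subtracting it from $\sum_iP_i(u_i-1)$ gives the *cost*
$$\sum_j\big(L_{i_j}-m_{i_j}\rho_j^2\big),\qquad L_i=P_i\big(e^{d_i}-1-d_i\big),\quad d_i=p_i-u_i.$$
Active labels are those of least cost. Each $L_i$ increases as $d_i$ moves away from zero, and elementary calculus gives
$$L_i\ge\frac{\max(P_i,m_i)}{2e}\min(d_i^2,1),\qquad L_i\le m_id_i^2\ \text{ if }|d_i|\le\tfrac12.\tag{24}$$

Fix $P$, and put $v_i=u_i+s_i$ and $t_0=\infty$. The first $k-1$ positions of any label can be *completed* as follows. Arrange the remaining strategies in decreasing order of $v_i$. Suppose that strategy $i$ is placed at position $j$.

- If $v_i\ge t_{j-1}$, put $q_j=1$ and $t_j=t_{j-1}$.
- Otherwise, Dirichlet's approximation theorem provides $q_j\le M_j$ such that a point $t_j$ of $(\delta/Q_j)\mathbb Z$ nearest to $v_i$ satisfies $|t_j-v_i|\le\rho_j$. For $j>1$ this lattice contains $t_{j-1}$, so $t_j\le t_{j-1}$.

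The remaining strategies with $v_i\ge t_{k-1}$ come first and receive the value $t_{k-1}$. This lies between their old value and $v_i$, so their $L_i$ do not increase.

All other remaining strategies satisfy $|t_j-v_i|\le\rho_j$. This is clear when the second rule is used. When the first rule is used, it follows inductively from
$$0\le v_i-t_{j-1}\le v_{i_{j-1}}-t_{j-1}\le\rho_{j-1}\le\rho_j.$$
By (24), their contributions to the cost are nonpositive.

For $k=1$, completion gives a label of nonpositive cost. The slopes form a discrete set, and the cost tends to infinity with $\|p\|$, locally uniformly in $P$. Hence $F$ is locally a finite maximum.

Now take an active label and a strategy $i=i_j$. Let $k\le j$ be the first position with $t_k\le\max(v_i,t_j)$. Then $v_i<t_{k-1}$. Comparing the label with the completion of its first $k-1$ positions gives
$$L_i\le\sum_{l\ge k}m_{i_l}\rho_l^2\le e^{t_k+1/2}\sum_l\rho_l^2\le e\max(P_i,m_i)\sum_l\rho_l^2.$$
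By (24), $\min(d_i^2,1)\le16\sum_l\rho_l^2$. Together with (23), this proves (22). ∎

Let $w_0$ be balanced at $\pi$, and let $\mathcal T$ be the span of the vectors $A'-A$ with $w_0(A'|A)>0$. In the next lemma the perturbation may depend on time.

**Lemma 9.** *Let $P(t)\in\pi+\mathcal T$ be a positive solution of (1) for continuous rates $w_0e^{f}$, where $|f(A'|A;t)|\le\varepsilon$ for all large $t$ and $0<\varepsilon\le1/\Gamma$. If the solution has a positive limit point, then*
$$\limsup_{t\to\infty}\|\ln(P(t)/\pi)\|\le\Gamma\varepsilon/16.$$
*If $f$ is constant, there is a positive stationary point $\bar P\in\pi+\mathcal T$ with $\|\ln(\bar P/\pi)\|\le\Gamma\varepsilon/16$.*

*Proof.* Use Lemma 8 with $\delta=\Gamma\varepsilon$, so that $\Delta\ge4\varepsilon$. Put $J(A'|A)=w_0(A'|A)\pi^A$. For an active slope $p$, the flux from $A$ to $A'$ equals $J(A'|A)e^{p\cdot A+\theta}$ with $|\theta|\le\varepsilon+\Delta/8\le3\Delta/8$.

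For $\tau\in\Delta\mathbb Z$, consider the set of pairs with $p\cdot A\le\tau$. By (2), the sums of $J$ over the transitions leaving and entering this set have the same value $J_\tau$. Summation over these cuts gives
$$p\cdot\dot P\le\Delta\sum_\tau J_\tau e^\tau\big(e^{3\Delta/8}-e^{5\Delta/8}\big).\tag{25}$$
The right side depends only on the label. It is negative unless $p\perp\mathcal T$, in which case it is zero. Thus $F(P(t))$ is eventually nonincreasing.

By (22), a member that is active at $\pi$ has slope zero. So $\pi$ minimizes $F$, and this member is active on the whole set $\mathcal M$ of minimizers in $\pi+\mathcal T$. Hence $\mathcal M$ is compact and convex, and $\|\ln(P/\pi)\|\le\delta/16$ on it.

At a positive point of $\pi+\mathcal T$ outside $\mathcal M$, no active slope is orthogonal to $\mathcal T$, by convexity. By (25), $F$ decreases at a uniform positive rate near such a point. Since the speed is bounded there and $F$ is bounded below, the point cannot be a limit point.

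The given limit point therefore lies in $\mathcal M$, and $F(P(t))\to\min F$. Convexity of $F$ and compactness of $\mathcal M$ imply that $P(t)$ approaches $\mathcal M$.

For constant $f$, the set $\mathcal M$ is forward invariant. It contains a stationary point by Brouwer's theorem. ∎

*Proof of Theorem 2.* We may take $\varepsilon=\Gamma^{-2}$. First consider a positive solution with a positive limit point. We show that it converges.

By a classical result [2], there is a positive $\pi'\in P(0)+\mathcal T$ with $\ln(\pi'/\pi)\perp\mathcal T$. The rates $w_0$ are also balanced at $\pi'$, so we may assume $\pi'=\pi$.

Take $\bar P$ from Lemma 9, and put $\bar u=\ln(P/\bar P)$ and $U=\limsup\|\bar u(t)\|$. Then $U\le\Gamma\varepsilon/8$. The fluxes at $\bar P$ are $Je^g$, where $|g|\le\varepsilon+\Gamma\varepsilon/8\le\Gamma\varepsilon/4$. Both $\sum J(A'-A)$ and $\sum Je^g(A'-A)$ vanish. Therefore (1) can be rewritten as
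$$\dot P=\sum Je^{\bar u\cdot A}\Big[1+(e^g-1)\big(1-e^{-\bar u\cdot A}\big)\Big](A'-A).$$

This is a time-dependent perturbation of the rates $J/\bar P^A$, which are balanced at $\bar P$. For every $U'$ slightly greater than $U$, the logarithm of the bracket eventually has modulus at most $\Gamma\varepsilon U'$. Lemma 9 now gives
$$U\le\Gamma^2\varepsilon U'/16=U'/16.$$
Hence $U=0$, and the solution converges to $\bar P$.

Finally, let $P(0)$ be any recurrent distribution. Each component is analytic in time and stays positive once it is positive. So the solution has the same support $I$ for all $t>0$. No transition of positive rate leaves the set of pairs contained in $I$. By (2), none enters this set either.

The equation restricted to $I$ is thus $\varepsilon$-balanced, with at most $S$ strategies. Its solution is positive for $t>0$ and has the positive limit point $P(1)$. It therefore converges, and a convergent recurrent solution is stationary.

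By Poincaré's recurrence theorem, every invariant probability measure is carried by stationary points. The variational principle gives zero entropy. The last assertion follows because every nonempty compact forward invariant set contains a recurrent point. ∎

The main theorem of [4] states that positive solutions of weakly reversible mass-action systems with constant rates stay bounded and bounded away from zero. Almost balanced systems are weakly reversible. Combined with the argument above, that theorem gives convergence of every positive solution under the hypothesis of Theorem 2. Neither Theorem 1 nor Theorem 2 depends on it.

## 8 Summary and Conclusions

The balance relation behind the $H$-theorem can be relaxed by a relative amount $2^{-2^{S+4}}$ without admitting recurrent oscillations or chaos, whatever the constant rates are. For large $S$ it cannot be relaxed by $2^{-2^{S-C\sqrt S}}$, even if the original rates are symmetric and only one of them is changed. Both bounds come from a hierarchy of concentrations. In the example each level of the hierarchy squares the gain, and in the polyhedral $H$-function each level roughly squares the denominator.

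The example is a worst case. Its rates and fractions span very many orders of magnitude, and it has conserved quantities besides the number of individuals. Only its rates are close to balance, while its solutions stay far from equilibrium in the rare strategies. Chaos is established in the sense of positive topological entropy. No claim is made about the Lyapunov exponents of typical solutions, and it remains open whether the term $\sqrt S$ in (3) is necessary.
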